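# Analyzing Nested Cutting Planes without Shallow Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh, Cotter, Gupta and Friedlander (2016) train classifiers under dataset constraints using three nested loops: cutting planes over the Lagrange multipliers, cutting planes over the bias, and stochastic dual coordinate ascent (SDCA) over the weights. Their main theorem bounds the length of each loop. We give a short proof of it, with explicit constants. The key observation is that, if heights are measured from the current lower bound, then every inexact oracle answer removes the center of mass. One lemma with no case analysis then covers both cutting-plane loops, and a potential function covers SDCA. Beyond elementary convexity, we use only Grünbaum's inequality.

## 1 Convergence goals

We consider the overall convergence rate of Goh et al. (2016, Theorem 5, Appendix G). It concerns a problem with $n$ examples in $\mathbb R^d$ and $m$ constraints, solved to accuracy $\epsilon$ from an initial gap $\Delta=u_0-l_0$. In the notation of Section 2, it makes three claims.

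**Multipliers:** The number of outer iterations is
$$O\left(m\ln\frac{\Delta}{\epsilon}+\ln\frac{\mu(\mathcal V)}{\mu\{F\ge l_0\}}\right).\tag{1}$$

**Bias:** Within each outer iteration, the number of middle iterations is
$$O\left(\ln\frac{LBm\Delta}{\epsilon}\right).\tag{2}$$

**Weights:** Within each middle iteration, the number of SDCA iterations, at $O(d)$ arithmetic operations each, is
$$O\left(n\ln_+\frac{\lambda n}{L^2X^2}+n+\frac{L^2X^2m}{\lambda\epsilon}\right).\tag{3}$$

Here $\mu$ is Lebesgue measure and $\ln_+=\max\{0,\ln\}$.

The difficulty is that the inner problems are solved inexactly. The algorithm maintains the region between an upper model $h_t$ and a lower bound $L_t$, and an inexact cut may be "shallow", leaving the center of mass of this region in place. The original proof treats that case separately, by estimating the volume lost when $L_t$ rises.

We instead follow the region between $h_t-L_t$ and zero. In these coordinates, raising the lower bound is just another way of lowering the model, and no cut is shallow. The table compares the two proofs.

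| | Goh et al. | This paper |
|---|---|---|
| Cutting-plane results | five lemmas and a corollary | one lemma |
| Case distinctions in them | two | none |
| Uses of Grünbaum's inequality | three | one |
| Direct uses of Brunn–Minkowski | three | none |
| Volume factor per query | $1-1/(2e)$ | $1-1/e$ |
| Enlarged initial bound for the bias | needed | not needed |
| SDCA rate | quoted | proved |

Theorem 2 gives explicit versions of all three bounds, and Section 6.1 reads off (1)–(3) from them. The generalization bound of Goh et al. is a separate result, which we do not discuss.

## 2 Optimization problem

After pooling the datasets, the Lagrangian of the convex subproblem of Goh et al. is
$$\Psi(w,b,v)=\frac1n\sum_{i=1}^n\ell_i(\langle w,x_i\rangle-b)+\frac\lambda2\|w\|^2+c_0-\langle v,\check\gamma\rangle,$$
where $\lambda>0$ and
$$\ell_i(z)=\alpha_i\max\{0,\tfrac12+z\}+\beta_i\max\{0,\tfrac12-z\}.$$
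The coefficients $\alpha_i,\beta_i\ge0$ are affine in $v$. Ramps that were bounded by a constant contribute $c_0\ge0$ to the objective, and reduce the constraint bounds from $\gamma$ to $\check\gamma\le\gamma$. We take positive numbers $X\ge\max_i\|x_i\|$ and $L\ge\max_i(\alpha_i+\beta_i)$, the latter at the current $v$.

The multipliers range over a convex body $\mathcal V\subset\mathbb R^m_{\ge0}$, that is, a compact convex set with nonempty interior. The bias ranges over a closed interval $\mathcal B$ of length $B>0$. The task is to maximize the concave function
$$F(v)=\min_{w\in\mathbb R^d,\;b\in\mathcal B}\Psi(w,b,v),$$
given bounds $l_0\le\max_{\mathcal V}F\le u_0$.

Goh et al. set $l_0=-\langle v,\gamma\rangle$ without fixing $v$. What their proof uses is that
$$l_0\le-\langle v,\check\gamma\rangle\quad\text{at every queried }v,\tag{4}$$
which holds, for example, if $l_0=\min_{v\in\mathcal V}(-\langle v,\gamma\rangle)$. We assume the same, and need it only for the bias bound.

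### 2.1 The cutting-plane loop

Both cutting-plane loops are instances of one procedure. It maximizes a concave function $f$ over a convex body $\mathcal V\subset\mathbb R^m$, given $l_0\le\max f\le u_0$.

**Algorithm 1.** $\mathrm{CuttingPlane}(f,\mathcal V,l_0,u_0,\epsilon)$

Set $h_1\equiv u_0$ and $L_1=l_0$. For $t=1,2,\dots$:

1. Let $U_t=\max_{\mathcal V}h_t$. Stop if $U_t-L_t\le\epsilon$.
2. Let $(v_t,z_t)$ be the center of mass of $\{(v,z):v\in\mathcal V,\ L_t\le z\le h_t(v)\}$, and let $\epsilon_t=(z_t-L_t)/2$.
3. Query an oracle for an affine function $a_t\ge f$ and a number $l_t\le f(v_t)$ such that
$$\min\{h_t(v_t),a_t(v_t)\}-l_t\le\epsilon_t.\tag{5}$$
4. Set $h_{t+1}=\min\{h_t,a_t\}$ and $L_{t+1}=\max\{L_t,l_t\}$.

At all times, $h_t\ge f$ is concave and continuous, and $l_0\le L_t\le\max f\le U_t\le u_0$.

### 2.2 Nesting the loops

**Weights:** Fix $b$ and $v$. For $\xi\in\prod_i[-\beta_i,\alpha_i]$, put $w(\xi)=-\frac1{\lambda n}\sum_i\xi_ix_i$ and
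$$\Psi^*(\xi,b,v)=-\frac1n\sum_{i=1}^n\big(\ell_i^*(\xi_i)+b\xi_i\big)-\frac\lambda2\|w(\xi)\|^2+c_0-\langle v,\check\gamma\rangle,$$
where $\ell_i^*$ is the convex conjugate. Substituting $\ell_i(z)\ge\xi_iz-\ell_i^*(\xi_i)$ into $\Psi$ and minimizing over $w$ shows that $\Psi^*\le\min_w\Psi$.

SDCA starts from $\xi=0$ and repeatedly maximizes $\Psi^*$ over one uniformly random coordinate. It must bring the gap
$$G=\Psi(w(\xi),b,v)-\Psi^*(\xi,b,v)$$
down to a given tolerance $\eta$. Goh et al. leave the stopping test unspecified. We begin each iteration by computing $G$ with probability $1/n$, and stopping if we find $G\le\eta$.

**Bias:** At the outer query $v=v_t$, put
$$f_v(b)=-\min_w\Psi(w,b,v),\qquad l_0'=-\langle v,\check\gamma\rangle,\qquad u_0'=2h_t(v)-l_0'.$$
The middle loop is $\mathrm{CuttingPlane}(f_v,\mathcal B,-u_0',-l_0',\epsilon_t)$. Its oracle runs SDCA at the queried $b$ to the requested tolerance. It answers with the affine function $-\Psi^*(\xi,\cdot,v)\ge f_v$ and the number $-\Psi(w(\xi),b,v)\le f_v(b)$, which therefore satisfy (5).

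**Multipliers:** The outer loop is $\mathrm{CuttingPlane}(F,\mathcal V,l_0,u_0,\epsilon)$. Its oracle runs the middle loop and takes the visited pair $(w,b)$ with the smallest $\Psi$, or any pair if none was visited. It answers with $a_t=\Psi(w,b,\cdot)\ge F$, and takes $l_t$ to be the negative of the middle loop's final upper bound. We verify in Section 6 that this answer is valid.

These are Algorithms 2 and 3 of Goh et al. with their center-of-mass rules. We have only reversed the signs in the latter, so that both loops maximize.

## 3 Related work

The center-of-mass method is due to Levin (1965) and Newman (1965). Its standard analysis (e.g. Bubeck, 2015, Section 2.1) bounds a volume from above using Grünbaum (1960), and from below using a contracted copy of a fixed set. We follow that outline. The epigraph form of the method is described by Boyd and Vandenberghe (2011). Our bound on the height of a center of mass is the classical Minkowski–Radon inequality, which we reprove. See Dabbene et al. (2010) for an earlier use of it with cutting planes.

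Gladin et al. (2023) construct accuracy certificates for cutting-plane methods whose oracle has a fixed error. Closer to our setting, Fomin and Gasnikov (2026) analyze a different center-of-mass algorithm, for saddle-point problems with smooth inner objectives. As in Goh et al., each query either cuts the region or raises the lower bound, and the two outcomes are counted separately. We have not seen them merged by a translation before, and this step is our main contribution.

The one-step SDCA inequality (7) and its derivation are those of Shalev-Shwartz and Zhang (2013), who also suggest testing the gap at random times. They go on to solve a recursion by induction and then average the iterates. We replace both steps with the potential function from the variable drift theorem (Mitavskiy et al., 2009; Johannsen, 2010; see Lengler, 2017). The resulting SDCA rate is not new.

## 4 Cutting plane algorithm

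We begin with the one classical result that we need.

**Theorem 1** (Grünbaum, 1960, Theorem 2). *Every closed half-space containing the center of mass of a convex body $K$ contains at least a $1/e$ fraction of its volume.*

By separation, a closed convex subset of $K$ that misses the center of mass has volume at most $(1-1/e)\mu(K)$. This is enough to analyze both loops.

**Lemma 1.** *If Algorithm 1 makes a $t$-th query, then*
$$\epsilon_t>\frac{\epsilon}{2(m+2)},$$
*and, for every $y\le l_0$,*
$$t\le1+2.2\left((m+1)\ln\frac{2(u_0-y)}{\epsilon}+\ln\frac{\mu(\mathcal V)}{\mu\{f\ge y\}}\right).$$

*Proof.* For $s\le t$, define
$$g_s=h_s-L_s,\qquad K_s=\{(v,z):v\in\mathcal V,\ 0\le z\le g_s(v)\}.$$
Since $\max g_s>\epsilon$, the set $K_s$ is a convex body. It is a translate of the region in step 2, so its center of mass is $(v_s,2\epsilon_s)$, and $\epsilon_s>0$.

We have $g_{s+1}\le g_s$, and (5) gives $g_{s+1}(v_s)\le\epsilon_s<2\epsilon_s$. Thus $K_{s+1}$ lies in $K_s$ and misses its center of mass. By Theorem 1,
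$$\mu(K_t)\le(1-1/e)^{t-1}(u_0-l_0)\,\mu(\mathcal V).\tag{6}$$

Let $p$ be a highest point of $K_t$, and let $\delta=U_t-L_t>\epsilon$ be its height. Contraction toward $p$ by a factor $\theta\in[0,1]$ maps the convex set $H=\{(v,z):v\in\mathcal V,\ z\le g_t(v)\}$ into itself, and multiplies volumes by $\theta^{m+1}$. We contract two sets.

The first is $K_t$, whose image lies in $K_t$ at heights at least $(1-\theta)\delta$. So at least a $\theta^{m+1}$ fraction of $K_t$ lies at those heights, and its mean height satisfies
$$2\epsilon_t\ge\delta\int_0^1\theta^{m+1}\,d\theta=\frac{\delta}{m+2}.$$
This proves the first claim.

For the second, put $S=\{f\ge y\}$ and $R=u_0-y\ge\delta$. On $S$ we have $g_t\ge y-L_t\ge\delta-R$, because $U_t\le u_0$. Hence the cylinder $S\times[\delta-2R,\delta-R]$ lies in $H$. Contracting it with $\theta=\delta/(2R)$ moves its heights to $[0,\delta/2]$, and so moves it into $K_t$. Therefore
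$$\mu(K_t)\ge\left(\frac{\epsilon}{2R}\right)^{m+1}R\,\mu(S).$$
Compare this with (6), use $u_0-l_0\le R$, and take logarithms, noting that $-1/\ln(1-1/e)<2.2$. ∎

## 5 SVM optimization

We next bound the time that SDCA needs to produce a verified gap. Fix $b$ and $v$, and write
$$C=\frac{L^2X^2}{\lambda},\qquad M=\frac1n\sum_{i=1}^n\ell_i(-b),$$
so that $M$ is the average loss at the starting point $w=0$.

**Lemma 2.** *The expected number of iterations of SDCA with tolerance $\eta$ is at most*
$$3n+2n\ln_+\frac{nM}{C}+\frac{6C}{\eta},$$
*and each iteration takes $O(d)$ arithmetic operations in expectation.*

*Proof.* Let $z_i=\langle w(\xi),x_i\rangle-b$. Since $\lambda\|w(\xi)\|^2=-\frac1n\sum_i\xi_i\langle w(\xi),x_i\rangle$, the gap $G$ is the average of
$$G_i=\ell_i(z_i)+\ell_i^*(\xi_i)-\xi_iz_i\ge0.$$
Take $\zeta_i\in\partial\ell_i(z_i)$, so that $\ell_i^*(\zeta_i)=\zeta_iz_i-\ell_i(z_i)$ and $|\zeta_i-\xi_i|\le L$. Move $\xi_i$ a fraction $s\in[0,1]$ of the way to $\zeta_i$. Expanding the square and using convexity of $\ell_i^*$, we see that $\Psi^*$ gains at least
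$$\frac sn\Big(\ell_i^*(\xi_i)-\ell_i^*(\zeta_i)+(\zeta_i-\xi_i)z_i\Big)-\frac{s^2C}{2n^2}=\frac{sG_i}{n}-\frac{s^2C}{2n^2}.\tag{7}$$
Exact coordinate maximization does at least as well. Average over $i$ and choose $s=\min\{1,nG/C\}$. For $G>0$, the expected gain is then at least
$$\frac{sG}{2n}\ge\frac1{\rho(G)},\qquad\text{where }\rho(x)=\frac{2n}{x}+\frac{2C}{x^2}.$$

The dual suboptimality $r=\min_w\Psi-\Psi^*$ lies in $[0,G]$ and never increases. Initially $r\le G\le M$, because $\ell_i^*(0)\le0$. Consider the increasing concave potential
$$\Phi(r)=\int_0^r\rho(\max\{x,\eta\})\,dx.$$
If $G>\eta$, then $\Phi'(r)\ge\rho(G)$, so by concavity the iteration lowers $\Phi$ by at least $1$ in expectation. Since $\Phi$ is nonnegative and never rises during the run, the expected number of such iterations is at most
$$\Phi(M)\le2n+2n\ln_+\frac M\eta+\frac{4C}\eta.$$
Every other iteration ends the run with probability $1/n$, so there are at most $n$ of those in expectation. The stated bound follows from $\ln_+(M/\eta)\le\ln_+(nM/C)+C/(n\eta)$.

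Finally, $\ell_i^*$ has at most two linear pieces, so updating $\xi_i$ and $w(\xi)$ costs $O(d)$. A gap computation costs $O(nd)$ and occurs with probability $1/n$. ∎

## 6 Overall convergence rates

It remains to apply the lemmas to the three loops. We assume $\epsilon<\Delta$, since otherwise the algorithm stops immediately.

**Theorem 2.** *Under (4), the nested algorithm of Section 2.2 has the following properties.*

*(i) The number of outer queries is at most*
$$1+2.2\left((m+1)\ln\frac{2\Delta}{\epsilon}+\ln\frac{\mu(\mathcal V)}{\mu\{F\ge l_0\}}\right).$$

*(ii) The number of queries in each run of the middle loop is at most*
$$1+4.4\ln\frac{4(m+2)(2\Delta+LB)}{\epsilon}.$$

*(iii) The expected number of iterations in each run of SDCA is at most*
$$3n+2n\ln_+\frac{M\lambda n}{L^2X^2}+\frac{72(m+2)L^2X^2}{\lambda\epsilon},$$
*and each takes $O(d)$ arithmetic operations in expectation.*

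*Proof.* Consider the middle loop at an outer query $v=v_t$. Its initial bounds are valid, because $\max f_v=-F(v)$ and
$$l_0'\le F(v)\le h_t(v)\le u_0'.$$
Since $\Psi$ is $L$-Lipschitz in $b$, so is $f_v$. Hence $f_v\ge y:=-u_0'-LB$ on all of $\mathcal B$. By (4),
$$-l_0'-y=2(h_t(v)-l_0')+LB\le2\Delta+LB.$$
Apply Lemma 1 in dimension one with this $y$, for which the volume term vanishes. The middle loop makes at most
$$1+4.4\ln_+\frac{2(2\Delta+LB)}{\epsilon_t}\tag{8}$$
queries, each with tolerance $\eta>\epsilon_t/6$.

When it stops, its upper bound is $-l_t\ge-F(v)$, and its lower bound is at most $-\min\{u_0',a_t(v)\}\le-\min\{h_t(v),a_t(v)\}$. These two bounds differ by at most $\epsilon_t$, so the outer oracle satisfies (5).

We may therefore apply Lemma 1 to the outer loop, with $y=l_0$. This gives (i), together with $\epsilon_t>\epsilon/(2(m+2))$. Substituting the latter into (8) gives (ii). Lemma 2 with $\eta>\epsilon/(12(m+2))$ gives (iii). ∎

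The proof works equally well with $u_0'=h_t(v)$. The enlargement of $u_0'$, which Goh et al. introduce for the sake of their analysis, can thus be dropped.

### 6.1 Recovering the original bounds

Let $\epsilon\le\Delta/2$. Then (i) is (1). Up to absolute constant factors, (ii) is (2) plus $\ln(1/\Delta+1/(LB))$, and (iii) is at most (3) plus $n\ln_+M$, where $M\le L(\frac12+\max_{b\in\mathcal B}|b|)$.

Neither extra term grows as $\epsilon\to0$. So (1)–(3) hold on every instance, with absolute constants, for all sufficiently small $\epsilon$. They hold uniformly for all $\epsilon\le\Delta/2$ under the normalization $\Delta\ge1$, $LB\ge1$ and $M=O(1)$.

The original statement has to be read in one of these two ways. The SDCA theorem that it quotes assumes that every loss is at most $1$ at $w=0$, and it too is a guarantee in expectation. Without a normalization, the extra terms cannot simply be omitted:

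- Multiplying $\Psi$, $l_0$, $u_0$ and $\epsilon$ by $\kappa>0$ changes no iteration count, but sends the logarithm in (2) to $-\infty$ as $\kappa\to0$.
- For one SDCA run with $n\ge2$, take $d=1$, $x_i=1/n$, $\alpha_i=\lambda=n^3$, $\beta_i=0$, $b=-1$ and $\eta=n^2$. Then $C=n$, so Lemma 2 without $M$ would promise $O(n)$ iterations. But $z_i\ge3/4$ throughout, so any untouched coordinate has $G_i>n^3$ and forces $G>\eta$. Touching every coordinate takes at least $n\ln n$ draws in expectation.

Like the original theorem, Theorem 2 does not charge for computing centers of mass. That computation is easy in the planar bias loop, but hard in general dimension (Rademacher, 2007).
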